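# Almost sure termination of the Wolfe bisection for locally Lipschitz functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bisection line search for the generalized Wolfe conditions, in which the slope is the $\epsilon$-directional derivative with $\epsilon>0$. The objective is locally Lipschitz and bounded below, and the direction is fixed. We vary three inputs: the starting point, the Armijo constant and the first trial step. For every value of any one of them, the search terminates for almost all values of the other two. If all three are uniformly distributed, then more than $k$ trials occur with probability $O(1/k)$, uniformly over all dimensions and all functions with given bounds on the Lipschitz constant, the slope and the optimality gap. A random first step alone is not enough: on a Lipschitz function of one variable, the probability of an infinite search can be arbitrarily close to one, although it never equals one. A random Armijo constant alone also fails, and so does a random starting point alone for the classical Wolfe conditions.

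**AMS(2010):** 49J52; 65K05; 90C26.

**Keywords:** Line search algorithm; Wolfe conditions; Bisection; Locally Lipschitz functions; Goldstein subdifferential.

## 1 Introduction

We are concerned with line search methods for the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is locally Lipschitz and bounded below. Quasi-Newton methods for (1) need a step length that satisfies the Wolfe conditions, and they usually find it by doubling and bisection [1, 11, 13]. In the method of Akbari [1], as in [13], the slope in these conditions comes from the Goldstein $\epsilon$-subdifferential [7]. Proposition 3 of [1] describes the limit of the bisection when it does not stop. In that case the method never produces its next iterate. We ask whether this is an event of probability zero.

The known termination results restrict the function. Mifflin [12] and Lemaréchal [10] use semismoothness. Lewis and Overton [11, Section 4] show that the acceptable steps have positive measure, but they need further regularity to show that bisection finds one. For the related bisection that computes a new $\epsilon$-subgradient, Gebken [6] gives an input on which it fails, and a repair for weakly lower semismooth functions. Bounds on the length of such searches are known for weakly convex functions [4] and for differences of convex functions [9]. For general Lipschitz functions, the methods in [4, 14] replace bisection by freshly sampled points.

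We keep the deterministic bisection and assume no semismoothness. Only its inputs vary: the starting point $x$, the Armijo constant $c_1$ and the first trial step $\lambda$. For a fixed direction, we obtain the following results. Here $\epsilon=0$ stands for the classical Wolfe conditions, and $\theta>0$ is arbitrarily small.

| Random inputs | Radius | Result |
|---|---|---|
| $x,c_1,\lambda$ | $\epsilon>0$ | more than $k$ trials with probability $O(1/k)$, under the bounds of Theorem 2 |
| $c_1,\lambda$ or $x,c_1$ | $\epsilon\ge0$ | termination almost surely |
| $x,\lambda$ | $\epsilon>0$ | termination almost surely |
| $\lambda$ | $\epsilon\ge0$ | failure with probability at least $1-\theta$ is possible, but not with probability $1$ |
| $c_1$ | $\epsilon\ge0$ | failure for every $c_1$ is possible |
| $x$ | $\epsilon=0$ | failure with probability at least $1-\theta$ is possible |

To our knowledge, these are the first termination results for this search that cover all locally Lipschitz functions bounded below, and the first examples of failure for a set of first steps of positive measure.

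Section 2 collects the notation and tools. Section 3 states the line search. Almost sure termination is proved in Section 4, and the rate in Section 5. The counterexamples are constructed in Section 6.

## 2 Preliminaries

We write $\partial f$ for the Clarke subdifferential and $f^\circ(x,d)=\max_{\xi\in\partial f(x)}\xi^Td$. This function of $x$ is upper semicontinuous and locally bounded. The support function of the Goldstein $\epsilon$-subdifferential is

$$f^\circ_\epsilon(x,d)=\max_{\|y-x\|\le\epsilon}f^\circ(y,d).$$

We fix a unit vector $d$, a radius $\epsilon\ge0$ and $c_2\in(0,1)$. The slope at $x$ is $s(x)=f^\circ_\epsilon(x,d)$ if $\epsilon>0$, and $s(x)=\nabla f(x)^Td$ if $\epsilon=0$. Only starting points at which $s(x)$ exists and is negative are considered.

Lebesgue measure is denoted by $|\cdot|$, and the fractional part of $t$ by $\{t\}$. We use the Lebesgue differentiation theorem and three standard facts.

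**(F1)** Let $\varphi$ be locally Lipschitz on an interval. Almost every level set of $\varphi$ is countable. The images under $\varphi$ of null sets and of the set where $\varphi'=0$ are null. Also, $\varphi'=0$ almost everywhere on the preimage of a null set. These statements follow from the area formula [5, 3.2.3].

**(F2)** If a function of one variable is differentiable almost everywhere, then, up to a null set, its domain is a countable union of measurable sets on each of which it agrees with a $C^1$ function [5, 3.1.16].

**(F3)** Let $g$ be locally integrable on $\mathbb R^n$, with $\int_D|g(x+e)-g(x)|\,dx=O(\|e\|)$ as $e\to0$ for every ball $D$. Then, on almost every line parallel to $d$, the function $g$ agrees almost everywhere with a function of locally bounded variation [2, Chapter 3].

## 3 Line search algorithm

Algorithms 2 and 3 of [1], which use $\lambda=1$, can be combined as follows.

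**Algorithm 1** Wolfe bisection

**Step 0 (Initialization):** Take $x$ with $s=s(x)<0$, $c_1\in(0,c_2)$ and $\lambda>\epsilon$. Set $\alpha_-=\epsilon$, $\alpha_+=\infty$ and $\alpha=\lambda$.

**Step 1 (Armijo test):** If $f(x+\alpha d)-f(x)>c_1\alpha s$, set $\alpha_+=\alpha$ and go to Step 3.

**Step 2 (Curvature test):** If $\xi^Td\ge c_2s$ for some $\xi\in\partial f(x+\alpha d)$, return $\alpha$. Otherwise set $\alpha_-=\alpha$.

**Step 3 (New trial):** Set $\alpha=2\alpha_-$ if $\alpha_+=\infty$, and $\alpha=(\alpha_-+\alpha_+)/2$ otherwise. Go to Step 1.

Nothing below changes if equality in Step 1 counts as failure. All tests are Borel conditions, so Fubini's theorem applies to the set of inputs for which the search is infinite.

We work on a line $z+\mathbb Rd$ and put

$$x=z+\tau d,\qquad h(t)=f(z+td),\qquad \psi(t)=h(t)-h(\tau)-c_1s(t-\tau).$$

A step $\alpha$ corresponds to the *trial point* $t=\tau+\alpha$. Since $f$ is bounded below, the number $j$ of doublings is finite. After $i$ halvings, the bracket has the form

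$$[a_i,b_i]=[\,p+\mu q_i,\ p+\mu(q_i+2^{-i})\,],\qquad q_i\in2^{-i}\mathbb Z.\tag{2}$$

Here $(p,\mu,q_0)=(\tau+\epsilon,\lambda-\epsilon,0)$ if $j=0$, and $(p,\mu,q_0)=(\tau,2^{j-1}\lambda,1)$ otherwise. Define

$$A_\sigma=\{t:\ h'(t)\text{ exists and }h'(t)>\sigma\}.$$

The first lemma says that the lower endpoints must avoid a set which is large near them.

**Lemma 1.** *Let $c_2s\le\sigma<c_1s$, and let $L$ be a Lipschitz constant of $h$ on $[a_0,b_0]$.*

*(a) We have $\psi(a_i)\le0\le\psi(b_i)$. If $q_i>0$, then $a_i\notin A_\sigma$.*

*(b) If $T\in[a_i,b_i]$ and $\psi(T)=0$, then*
$$|A_\sigma\cap[a_i,T]|\ge\frac{c_1s-\sigma}{L-\sigma}\,(T-a_i).$$

*(c) If the search is infinite, the brackets shrink to a zero $T>\tau+\epsilon$ of $\psi$. If $T$ is a Lebesgue point of $h'$, then $\psi'(T)\ge0$ and $A_\sigma$ has density one at $T$.*

*Proof.* Wherever $h'$ exists, $h'(t)\le f^\circ(z+td,d)$. Hence $\psi(\tau+\epsilon)<0$ if $\epsilon>0$. If $\epsilon=0$, then $\psi(\tau)=0$ and $\psi<0$ just to the right of $\tau$. The signs in (a) now follow from Step 1. If $q_i>0$, then $a_i$ failed the curvature test, so $a_i\notin A_\sigma$.

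Part (b) follows from
$$c_1s(T-a_i)\le h(T)-h(a_i)\le\sigma(T-a_i)+(L-\sigma)\,|A_\sigma\cap[a_i,T]|.$$

In (c), continuity gives $\psi(T)=0$, and the sign of $\psi$ just to the right of $\tau+\epsilon$ gives $T>\tau+\epsilon$. At a Lebesgue point, $\psi'(T)$ is the limit of the nonnegative quotients $(\psi(b_i)-\psi(a_i))/(b_i-a_i)$. Thus $h'(T)\ge c_1s>\sigma$, which gives the density statement. □

## 4 Almost sure termination

We first show that a random first step suffices when the Armijo line meets the graph of $h$ in a countable set.

**Lemma 2.** *Fix $x$ and $c_1$. If $\psi$ has countably many zeros in $(\tau+\epsilon,\infty)$, then the search terminates for almost every $\lambda$.*

*Proof.* Fix $j$ and such a zero $T$. Let $S$ be the set of $\mu$ for which the search has $j$ doublings, is infinite and converges to $T$. We omit the countably many $\mu$ for which $(T-p)/\mu$ is dyadic. It suffices to show that $|S|=0$.

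Let $\mu\in S$, and take $i$ so large that $q_i>0$. Consider $J_i=[\mu,(T-p)/q_i)$. For $\mu'\in J_i$, we have
$$p+\mu'q_i<T<p+\mu'(q_i+2^{-i}).$$
So, if $\mu'\in S\cap J_i$, then $p+\mu'q_i$ is a lower endpoint in the search for $\mu'$, and it lies outside $A_{c_2s}$.

The affine map $\mu'\mapsto p+\mu'q_i$ sends $J_i$ onto $[a_i,T)$. By Lemma 1(b), the set $S$ misses a fixed positive proportion of $J_i$. Since $|J_i|\to0$, no point of $S$ is a density point of $S$. □

For $\epsilon>0$, the slope has a regularity that the pointwise derivative lacks. The volume inequality in the next proof is classical [8].

**Lemma 3.** *Let $\epsilon>0$. On almost every line parallel to $d$, the function $s$ agrees almost everywhere with a function of locally bounded variation.*

*Proof.* Let $E^r$ be the closed $r$-neighborhood of a compact set $E$. Then
$$|E^r|\le(r/\epsilon)^n|E^\epsilon|\qquad(r\ge\epsilon).$$
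For finite $E$, this holds because each Voronoi cell is star-shaped about its site. The general case follows by approximation.

Given a ball $D$, let $E_c$ be the set of $y$ in a sufficiently large closed ball with $f^\circ(y,d)\ge c$. Within distance one of $D$, the condition $s(x)\ge c$ is equivalent to $x\in E_c^\epsilon$. The symmetric difference of $E_c^\epsilon$ and its translate by $e$ has measure at most
$$2\big(|E_c^{\epsilon+\|e\|}|-|E_c^\epsilon|\big)=O(\|e\|),$$
uniformly in $c$. We integrate over the bounded range of $s$ near $D$ and apply (F3). □

We can now prove that any two of the three inputs suffice.

**Theorem 1.** *Let $f$ be locally Lipschitz and bounded below. Algorithm 1 terminates:*

*(a) for every $x$ and almost every $(c_1,\lambda)$;*

*(b) for every $c_1$ and almost every $(x,\lambda)$, provided that $\epsilon>0$;*

*(c) for every $\lambda$ and almost every $(x,c_1)$.*

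*Proof.* (a) The zeros of $\psi$ in $(\tau,\infty)$ form the level set at height $c_1$ of the locally Lipschitz function

$$\gamma_\tau(t)=\frac{h(t)-h(\tau)}{s\,(t-\tau)}.\tag{3}$$

By (F1), Lemma 2 applies for almost every $c_1$.

(b) Fix a line as in Lemma 3, and regard $s$ as a function of $\tau$. By (F2), we may restrict $\tau$ to a set on which $h=h_1$, $h'=h_1'$ and $s=s_1$, where $h_1,s_1\in C^1$. The zeros of $\psi$ are then the solutions $t$ of $\Phi(\tau,t)=h(t)$, where
$$\Phi(\tau,t)=h_1(\tau)+c_1s_1(\tau)(t-\tau).$$
The derivative $\partial_\tau\Phi(\tau,t)$ is affine in $t$. At $t=\tau$ it equals $h'(\tau)-c_1s\le(1-c_1)s<0$. So, for each $\tau$ under consideration, it vanishes for at most one $t$.

By the inverse function theorem, the set where $\partial_\tau\Phi\neq0$ is covered by countably many neighborhoods, on each of which $\tau=\Theta(t,\Phi(\tau,t))$ for a Lipschitz function $\Theta$. Extend each $\Theta$ to a Lipschitz function on $\mathbb R^2$. Every zero of $\psi$, with at most one exception, lies in the level set at height $\tau$ of one of the functions $t\mapsto\Theta(t,h(t))$. By (F1), Lemma 2 applies for almost every $\tau$.

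(c) Fix a line. For each $\tau$, the substitution $m=c_1s$ preserves null sets. It therefore suffices to fix $m<0$ and to prove that the following set is null:
$$S=\{\tau:\ c_2s<m,\text{ and the search with }c_1=m/s\text{ is infinite}\}.$$
Put $\varphi(t)=h(t)-mt$. The limit $T(\tau)$ of the search satisfies $\varphi(T(\tau))=\varphi(\tau)$. For almost every $\tau\in S$, we have $\varphi'(\tau)\le s-m<0$. Hence, by (F1) and Lemma 1(c), for almost every $\tau\in S$ the point $T(\tau)$ is a Lebesgue point of $h'$ with $\varphi'(T(\tau))>0$.

Divide these $\tau$ into countably many classes according to:

- the number of doublings;
- a rational $\sigma\in[c_2s,m)$;
- a rational open interval in which $T(\tau)$ is the only solution of $\varphi(t)=\varphi(\tau)$.

If $|S|>0$, some class $S'$ contains one of its density points $\tau$. Write $T=T(\tau)$. The intermediate value theorem and the uniqueness of the solution give, as $\tau'\to\tau$ in $S'$,

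$$(T(\tau')-\tau')-(T-\tau)=-(\kappa+o(1))(\tau'-\tau),\qquad\kappa=1-\frac{\varphi'(\tau)}{\varphi'(T)}>1.\tag{4}$$

Let $i$ be large and put $w_i=b_i-a_i$. One endpoint of the bracket is at distance at least $w_i/2$ from $T$. By (4), there is an interval of length $w_i/(4\kappa)$ on one side of $\tau$ in which every $\tau'\in S'$ satisfies
$$a_i-\tau<T(\tau')-\tau'<b_i-\tau.$$
For these $\tau'$, the $i$th lower endpoint is $a_i+\tau'-\tau$, and it lies outside $A_\sigma$. Thus the complement of $A_\sigma$ has measure at least $w_i/(8\kappa)$ within distance $2w_i$ of $T$. This contradicts Lemma 1(c). □

In the quasi-Newton method, the direction depends on the point. Part (a) still applies, and one Armijo constant serves for the whole run.

**Corollary 1.** *Fix $f$ as in Theorem 1, $\epsilon>0$ and an initial point. Run the method of [1], with exact directions and with Algorithm 1 as its line search. Let the first trial steps $\lambda_1,\lambda_2,\dots$ be independent with densities. Suppose that the positive definite matrices are updated by a Borel rule that does not involve $c_1$. Then, for almost every $c_1$, all line searches terminate with probability one.*

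*Proof.* The point, direction and slope of the $k$th search are Borel functions of $\lambda_1,\dots,\lambda_{k-1}$ and of the finite list of earlier test outcomes. They depend on $c_1$ only through this list. For a fixed list and fixed $\lambda_1,\dots,\lambda_{k-1}$, Theorem 1(a) excludes a null set of pairs $(c_1,\lambda_k)$. There are countably many lists and indices $k$, so Fubini's theorem completes the proof. □

The next result shows that a random first step alone always has some chance of success.

**Proposition 1.** *For fixed $x$ and $c_1$, the set of $\lambda$ for which the search terminates has positive measure in every open subinterval of $(\epsilon,\infty)$.*

*Proof.* Suppose that the search is infinite for almost every $\lambda$ in an interval. We work modulo null sets. We claim that the values of $\lambda$ with a given finite list of outcomes form an interval, and that the next trial splits it into a left part, where $\alpha_+$ is updated, and a right part, where $\alpha_-$ is updated.

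We argue by induction. The next trial point is an increasing affine function of $\lambda$, so it sweeps an interval $J$. Almost no point of $J$ is accepted, so $\psi'<0$ almost everywhere on the part of $J$ where $\psi<0$. Hence $\min(\psi,0)$ is nonincreasing on $J$, and that part is a final segment. At almost every zero of $\psi$ we have $\psi'=0$, and such a point cannot become a lower endpoint. This proves the claim.

We may therefore pass to an interval on which the number of doublings is constant. On a subset of full measure, each $q_i(\mu)$ in (2) is nondecreasing in $\mu$, and so is $q(\mu)=\lim q_i(\mu)>0$. The limit $T(\mu)=p+\mu q(\mu)$ satisfies
$$T(\mu')-T(\mu)\ge q(\mu)(\mu'-\mu)\qquad(\mu'>\mu),$$
so preimages of null sets under $T$ are null. Choose $\mu$ such that $q$ is differentiable at $\mu$ and $T(\mu)$ is a Lebesgue point of $h'$.

There is $c>0$ such that, for large $i$, we have $|q(\mu')-q(\mu)|<2^{-i-1}$ whenever $|\mu'-\mu|\le c2^{-i}$. By monotonicity, $q_i(\mu')=q_i(\mu)$ on an interval of length $c2^{-i}$ on one side of $\mu$. The corresponding lower endpoints fill almost all of an interval of length $cq_i(\mu)2^{-i}$ within distance $O(2^{-i})$ of $T(\mu)$. They avoid $A_{c_2s}$, contrary to Lemma 1(c). □

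## 5 Rate of termination

When both endpoints of the first bracket are random, the lower endpoints at distant steps are almost pairwise independent. The next lemma uses this through a second moment bound, in the spirit of the two-point sampling of Chor and Goldreich [3].

**Lemma 4.** *Let $A\subset(0,\infty)$ be measurable and $\beta\in(0,1]$. Let $U$ and $w$ be independent and uniform on $[0,1]$ and $[w_0,2w_0]$, where $w_0>0$. Put $D_i=w2^{-i}\{2^iU\}$. The event*

$$D_i\notin A\quad\text{and}\quad|A\cap(0,D_i)|\ge\beta D_i\qquad\text{for all }k<i\le2k\tag{5}$$

*has probability at most $C_0/(\beta^2k)$, where $C_0$ is an absolute constant.*

*Proof.* By scaling, assume $w_0=1$. Let $g_i$ be the indicator of $(2^iA)\cap(0,1)$, and put
$$Y_i=g_i(w\{2^iU\})-\frac1w\int g_i .$$
For fixed $w$, this is a function of $U$ with mean zero and period $2^{-i}$. Its Fourier coefficient at the frequency $2^il\ne0$ is $\hat g_i(l/w)/w$. The function $Y_{i+m}$ is bounded by one and contains only frequencies divisible by $2^{i+m}$. Therefore
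$$|\mathbb E\,Y_iY_{i+m}|^2\le\int_1^2\sum_{l\ne0}|\hat g_i(2^ml/w)|^2\,dw .$$
Substitute $\xi=2^ml/w$, so that $|dw|\le2|d\xi|/|\xi|$. A given $\xi$ occurs for at most $2|\xi|/2^m$ values of $l$. By Plancherel's theorem, the right side is at most $4\cdot2^{-m}$. It follows that
$$\mathbb E\Big(\sum_{k<i\le2k}Y_i\Big)^2\le11k.$$

Let $V$ count the indices $k<i\le2k$ with $\{2^iU\}\in[1/4,1/2)$. Each condition involves two consecutive binary digits of $U$, so $V$ has mean $k/4$ and variance at most $k$. On the event (5), every $Y_i$ is nonpositive, and $Y_i\le-\beta/8$ for the indices counted by $V$. Hence either $V<k/8$ or $\sum Y_i\le-\beta k/64$. Chebyshev's inequality bounds both probabilities. □

The limit of the bisection depends on the bracket, so Lemma 4 does not apply to it directly. The random Armijo constant lets us replace it by an integration variable.

**Theorem 2.** *Let $\epsilon>0$, and let $f$ be $L$-Lipschitz. Let $\tau$, $\lambda$ and $c_1$ be independent and uniform on nondegenerate compact intervals contained in $\mathbb R$, $(\epsilon,\infty)$ and $(0,c_2)$, respectively. Suppose that every possible starting point $x=z+\tau d$ satisfies*
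$$s(x)\le-\delta<0,\qquad f(x)-\inf f\le\Delta .$$
*Then Algorithm 1 makes more than $k$ trials with probability at most $C/k$. The constant $C$ depends only on $L,\delta,\Delta,\epsilon,c_2$ and the three intervals.*

*Proof.* All constants below depend only on the listed data. Let $[c_-,c_+]$ be the interval of $c_1$. The Armijo test fails for $\alpha>\Delta/(c_-\delta)$. So the number of doublings is at most a constant $j_0$, and all brackets lie in a fixed bounded interval. It suffices to bound the probability that $2k$ halvings are completed.

Put $\eta=(c_2-c_+)\delta/2$ and $\beta=\eta/(2L)$. Each triple $(\tau,\lambda,j)$ determines a first bracket $[a_0,a_0+w]$ by (2). Let $E(\tau,\lambda)$ be the set of $T$ such that, for some $j\le j_0$, the number $U=(T-a_0)/w$ lies in $[0,1]$ and one of the following holds:

- $U$ is dyadic, or $U<2^{-k}$;
- (5) holds with $A=(T-A_\sigma)\cap(0,\infty)$ for some $\sigma\in\eta\mathbb Z\cap[-L,0]$.

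For fixed $T$ and $j$, the map $(\tau,\lambda)\mapsto(U,w)$ is injective, with Jacobian bounded away from zero. The range of $w$ is covered by a bounded number of intervals $[w_0,2w_0]$. Lemma 4 therefore gives $\mathbb P(T\in E(\tau,\lambda))\le C_1/k$. Integrating in $T$, we obtain

$$\mathbb E\,|E(\tau,\lambda)|\le C_2/k.\tag{6}$$

Suppose that $2k$ halvings are completed, and take a zero $T$ of $\psi$ in $[a_{2k},b_{2k}]$. Since $c_1s-c_2s\ge2\eta$, there is $\sigma\in\eta\mathbb Z\cap[-L,0]$ with $c_2s\le\sigma\le c_1s-\eta$. If $U$ is not dyadic and $U\ge2^{-k}$, then $a_i=T-D_i$ and $q_i>0$ for $k<i\le2k$. Parts (a) and (b) of Lemma 1 then give (5). In all cases $T\in E(\tau,\lambda)$, and so $c_1\in\gamma_\tau(E(\tau,\lambda))$, with $\gamma_\tau$ as in (3).

On $[\tau+\epsilon,\infty)$, the function $\gamma_\tau$ has Lipschitz constant $2L/(\delta\epsilon)$. Given $(\tau,\lambda)$, the probability in question is thus at most
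$$\frac{2L\,|E(\tau,\lambda)|}{\delta\epsilon\,(c_+-c_-)}.$$
The result follows from (6). □

## 6 Counterexamples

By Lemma 2, failure for a set of first steps of positive measure requires uncountably many limits. We place these limits in a Cantor set and let the input select one of them.

Let $\omega$ range over a nondegenerate compact interval $\Omega$. We consider two families of first brackets $[y_0(\omega),y_1(\omega)]$, whose possible trial points are

$$\text{(I)}\ \ y_q(\omega)=\epsilon+q(\omega-\epsilon),\quad\Omega\subset(\epsilon,\infty);\qquad\qquad\text{(II)}\ \ y_q(\omega)=\omega+q .$$

Here $q\in(0,1)$ is dyadic. Put $\chi(y)=\log(y-\epsilon)$ and $e_q=\log q$ in case (I), and $\chi(y)=y$ and $e_q=q$ in case (II). In both cases $\chi$ is increasing and concave, and

$$\chi(y_q(\omega))=\chi(\omega)+e_q.\tag{7}$$

For suitable large $N$, many trial points therefore share almost the same *phase* $\{N\chi(\cdot)\}$. The function will respond to this phase.

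The *bisection directed at* $T$ is the one that always keeps a half containing $T$.

**Lemma 5.** *Let $I=[u,u']$, with $u<u'$, lie in the interior of every first bracket, and let $\theta\in(0,1)$. There exist:*

- *a number $\rho>0$ and a union $O\subset(u+\rho,u')$ of disjoint open intervals, called teeth;*
- *a compact set $\Omega'\subset\Omega$ with $|\Omega'|\ge(1-\theta)|\Omega|$;*
- *a continuous map $T:\Omega'\to I$,*

*such that, for $\omega\in\Omega'$, every trial point $y$ of the bisection directed at $T(\omega)$ satisfies one of the following:*

*(i) $y<u$;*

*(ii) $y<T(\omega)$, and $y$ lies in the open left half of a tooth;*

*(iii) $y>T(\omega)$, and $y\notin\operatorname{cl}O$.*

*Proof.* Give $\Omega$ the uniform probability measure. Choose integers $P_g\ge5$ with $\sum_{g\ge1}8/P_g<\theta$.

Let $W$ bound the lengths of the first brackets. The $i$th trial point is within $W2^{-i}$ of the target. So trial points at distance at least $D>0$ from the target involve only a finite set $Q(D)$ of values of $q$. Each $y_q$ is a nonconstant affine function of $\omega$. Hence, for every measurable $Y$,

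$$\mathbb P\big(y_q(\omega)\in Y\text{ for some }q\in Q(D)\big)\le C(D)\,|Y|.\tag{8}$$

*Step 1: nested intervals.* Generation zero consists of $I$. Let $g\ge1$ and $P=P_g$. In each interval $[u_0,u_P]$ of generation $g-1$, we choose points $u_0<u_1<\dots<u_P$ and a small $r>0$. Its *children* and *zones*, which belong to generation $g$, are
$$I_j=[u_j,u_j+r]\quad(1\le j<P),\qquad Z_j=(u_{j-1}+r,\,u_j)\quad(1\le j\le P).$$
The *forbidden set* of $I_j$ is
$$[u_0,u_{j-1}+r]\ \cup\ \bigcup_{l>j}I_l.$$
Discard $\omega$ if a bisection directed at some point of a child has a trial point in the forbidden set of that child.

The discarded set can be made as small as we wish. Take $u_{P-1}$ to be the midpoint of $[u_0,u_P]$. Once $u_j$ is chosen, with $j\ge2$, put $D=(u_j-u_0)/2$. Choose $u_{j-1}$ so close to $u_0$ that $u_{j-1}-u_0<D/2$ and $C(D)(u_{j-1}-u_0)$ is small. After all these points are fixed, take $r$ small and apply (8) to each piece of each forbidden set.

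We arrange that generation $g$ discards probability at most $1/P_g$, and that its intervals have total length at most $2^{-g}$. The points that lie in an interval of every generation form a compact null set $K$. Let $\rho$ be the value of $r$ used for $I$. All generations are fixed before the next step.

*Step 2: teeth.* Let $D_g>0$ be the least distance from an interval of generation $g+1$ to the complement of its parent, and put $Q_g=Q(D_g)$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $N_g$ with

$$\operatorname{dist}(N_ge_q,\mathbb Z)\le P_g^{-2}\qquad\text{for all }q\in Q_g.\tag{9}$$

Write $P=P_g$. The teeth of a zone $Z_j$ of generation $g$, with $j<P$, are those intervals
$$\Big\{y:\ m+\frac{j-1}P<N_g\chi(y)<m+\frac{j+1}P\Big\},\qquad m\in\mathbb Z,$$
that are contained in $Z_j$. The zone $Z_P$ has no teeth. Give $\omega$ the *label* $j\in\{1,\dots,P-1\}$ in generation $g$ if
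$$\frac{j-1}P+\frac2{P^2}\le\{N_g\chi(\omega)\}\le\frac jP-\frac2{P^2}.$$

Discard $\omega$ if it has no label. Also discard it if some $y_q(\omega)$ with $q\in Q_g$ is within $\ell_g$ of an endpoint of a zone of generation $g$, where $\ell_g=1/(N_g\min_I\chi')$ bounds the lengths of the teeth.

As $N_g\to\infty$, the phase of $\omega$ becomes uniformly distributed and $\ell_g\to0$. So we can choose $N_g$ such that these two losses are at most $6/P_g$ and $1/P_g$. Finally, discard the null set on which some $y_q(\omega)$ belongs to $K$. What remains contains a compact set $\Omega'$ of probability at least $1-\theta$.

*Step 3: verification.* The labels of $\omega\in\Omega'$ select a nested sequence of children. Let $T(\omega)\in K$ be their common point. Each label is locally constant on $\Omega'$, so $T$ is continuous.

Let $y=y_q(\omega)$ be a trial point. If $y\notin I$, then (i) or (iii) holds. Otherwise, since $y\notin K$, there is $g$ such that $y$ lies in the selected interval of generation $g-1$ but not in its selected child $I_j$. Then $|y-T(\omega)|\ge D_g$, so $q\in Q_g$. By (7) and (9),
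$$\frac{j-1}P<\{N_g\chi(y)\}<\frac jP.$$
The point $y$ avoids the forbidden set of $I_j$ and the neighborhoods of the zone endpoints. So it lies in a zone $Z_l$ with $l\ge j$, at distance more than $\ell_g$ from its endpoints.

If $l=j$, then $y<T(\omega)$ and $y$ lies in a tooth. It lies in the left half because $\chi$ is concave. If $l>j$, then $y>T(\omega)$. The closed teeth of $Z_l$ have phases in $[(l-1)/P,(l+1)/P]$ modulo one, so none of them contains $y$. Since $Z_l$ is open and meets no other teeth, (iii) holds. □

We now turn the teeth into objective functions.

**Theorem 3.** *Let $n=1$, $d=1$ and $\theta\in(0,1)$. In each of the following cases there is a coercive Lipschitz function $f$ with the stated property.*

*(a) Given $\epsilon\ge0$, $c_1$ and a compact interval $\Lambda\subset(\epsilon,\infty)$, the search from $x=0$ is infinite for all $\lambda$ in a subset of $\Lambda$ of measure at least $(1-\theta)|\Lambda|$. Moreover, $f$ is locally affine outside a closed null set.*

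*(b) Given $c_1$, with $\epsilon=0$ and $\lambda=1$, the search is infinite for all $x$ in a subset of $[0,1/8]$ of measure at least $(1-\theta)/8$.*

*(c) Given $\epsilon\ge0$ and $\lambda$, the search from $x=0$ is infinite for every $c_1\in(0,c_2)$.*

*Proof.* For the set $O$ of Lemma 5, put
$$\zeta(y)=\operatorname{dist}(y,O)-\operatorname{dist}(y,\mathbb R\setminus O).$$
This function is Lipschitz and is positive outside $\operatorname{cl}O$. On the left half of each tooth it is negative with slope $-1$.

(a) Apply Lemma 5 to family (I), with $\Omega=\Lambda$ and $I\subset(\epsilon,\min\Lambda)$. Set
$$f(y)=-y\quad(y\le u),\qquad f(y)=\zeta(y)-c_1y\quad(y\ge u+\rho),$$
and interpolate affinely. Then $f$ is coercive and $s(0)=-1$.

The first trial $\lambda$ and all points of type (iii) fail the Armijo test strictly. Points of types (i) and (ii) pass it strictly. Near them $f$ is affine with slope at most $-1<c_2s$, so they fail the curvature test. For $\lambda\in\Omega'$, the search is therefore the bisection directed at $T(\lambda)$, and it never stops. The teeth accumulate only at $K$, which gives the last assertion.

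(b) Apply Lemma 5 to family (II), with $\Omega=[0,1/8]$ and $I=[1/2,3/4]$. Extend $T$ to a continuous map from $\Omega$ to $I$, and put $M=3/c_1$. Define
$$f(y)=\begin{cases}\exp\Big(-\displaystyle\int_0^y\frac{dt}{c_1(T(t)-t)}\Big),&0\le y\le1/8,\\[2mm]-M(y-1/4),&1/4\le y\le1/2,\\[1mm]M\zeta(y),&y\ge1/2+\rho.\end{cases}$$
Interpolate affinely in the two gaps, and continue along the tangent at $0$ for $y<0$.

For $x\in\Omega'$ with $x<1/8$, we have $-M<s(x)<0$. The Armijo line is
$$y\mapsto f(x)\,\frac{T(x)-y}{T(x)-x},$$
which is positive to the left of $T(x)$ and negative to the right. The first trial point $x+1$ and all points of type (iii) have $f>0$, so they fail the Armijo test.

Every trial point of the bisection directed at $T(x)$ is at least $(x+T(x))/2>1/4$. So at points of types (i) and (ii), we have $f<0$, and $f$ is locally affine with slope $-M<c_2s(x)$. These points pass the Armijo test and fail the curvature test. Again the search never stops.

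(c) Choose an open set $G\subset(-\infty,\lambda)$ that contains $(-\infty,\epsilon]$ and all points $\epsilon+q(\lambda-\epsilon)$ with dyadic $q\in(0,1)$, and satisfies $|G\cap(\epsilon,\lambda)|\le(\lambda-\epsilon)/2$. Let $f$ be the primitive, with $f(0)=0$, of the function equal to $-1$ on $G$ and to $2\lambda/(\lambda-\epsilon)$ elsewhere. Then $s(0)=-1$ and $f(\lambda)\ge0$, so the first trial fails the Armijo test. All later trial points lie in $G$, where the curvature test cannot succeed. □

## 7 Conclusion

For the generalized Wolfe conditions and a fixed direction, randomizing any two of the starting point, the Armijo constant and the first trial step makes the bisection terminate almost surely on every locally Lipschitz function that is bounded below. Under the bounds of Theorem 2, randomizing all three gives a dimension-free tail estimate. A random first step alone can fail with probability arbitrarily close to one, and Proposition 1 shows that this is the worst possible behavior.

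Two cases are not settled here: a random starting point alone when $\epsilon>0$, and a random starting point and first step, with a prescribed Armijo constant, when $\epsilon=0$. We also do not know whether the order $1/k$ in Theorem 2 is optimal.
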